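# VARIANCE FUNCTION ESTIMATION FROM REPLICATES WITH UNKNOWN MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In assays and similar experiments, a variance function must be estimated from $N$ samples, each measured $m$ times and each with its own unknown mean. The classical theory requires symmetric errors and a noise level $\sigma$ of order $N^{-1/2}$. We determine what can be achieved when the errors have sufficiently many bounded moments but otherwise arbitrary, sample-specific distributions.

Suppose that $m$ is fixed, $\sigma$ is small, the means are spread over an interval, and the variance function is smooth and satisfies explicit nondegeneracy conditions. We show that the local minimax error is of exact order $N^{-1/2}+\sigma^{\kappa}$. For duplicates, $\kappa=1$. For $m\ge3$, $\kappa$ is $m(m+1)/2+2$ if a rank condition holds and $m(m+1)/2+1$ if it fails. For example, if the standard deviation is proportional to $\mu^\theta$, with $-1<\theta<3$ and $2\theta$ not an integer, a third replicate lowers the unavoidable error from $\sigma$ to $\sigma^8$.

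A quadratic dependence on $m$ persists when $\sigma$ is fixed. In the power model with positive means and bounded kurtosis, for almost every $\theta>0$ and every $\delta>0$, $(\log N)^{1/2+\delta}$ replicates suffice for the rate $N^{-1/2+o(1)}$. With $(\log N)^{1/2-\delta}$ replicates, no polynomial rate holds uniformly near $\theta$.

## 1. INTRODUCTION

Suppose that each of $N$ samples is measured $m$ times, and that the readings satisfy

$$
EY_{ij}=\mu_i;\qquad \operatorname{var}(Y_{ij})=\sigma^2v(\mu_i,\gamma),\qquad v(\mu,\gamma)=e^{2\eta}g^2(\mu,\theta). \tag{1.1}
$$

The readings are independent, and those of sample $i$ share a distribution $F_i$. The means are unknown. The parameter is $\gamma=(\eta,\theta)$, where $\theta\in\mathbb R^r$ and $r\ge1$. The number $\sigma$ is a nominal noise level, and the actual scale $\sigma e^\eta$ is unknown. Familiar examples are the power model and its expanded form,

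$$
g^2(\mu,\theta)=\mu^{2\theta}, \tag{1.2}
$$

$$
g^2(\mu,\theta)=1+\theta_1\mu^{\theta_2}. \tag{1.3}
$$

We bound some moments of the standardized errors $\epsilon_{ij}$ and assume nothing else about the $F_i$. In particular, their shape may change from sample to sample, as it does for counts.

This is an incidental parameter problem in the sense of Neyman and Scott (1948). The assay methods of Rodbard and Frazier (1975), Raab (1981) and Sadler and Smith (1985) replace each $\mu_i$ by an estimate from the same few readings. Davidian and Carroll (1987, Theorem 4.3) justified the use of sample means when $N^{1/2}\sigma$ has a finite limit and the errors are symmetric and identically distributed. They noted that asymmetry produces an asymptotic bias, and that $\sigma$ need not be so small in practice. This leaves a basic question: which of these restrictions belong to the estimators, and which to the problem?

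Later work has concentrated on correcting bias. Carroll and Wang (2008) showed that substitution is inconsistent and proposed a permutation form of simulation–extrapolation. Wang, Ma and Carroll (2009) treated the constant coefficient of variation and quadratic models. For (1.2), Truquet, Cohen and Doukhan (2024) gave a bias correction that is valid when $N/m$ is bounded. Bonhomme, Jochmans and Weidner (2024) constructed estimating equations that are orthogonal to any order when the likelihood is known.

The closest work is that of Bonhomme, Jochmans, Newey and Weidner (2026), who assume only moment conditions. They expand about a pilot estimate and estimate the resulting Taylor polynomial from independent copies of the data. The order so gained grows linearly with the number of copies. We know of no earlier determination of the best possible order for (1.1).

Our conclusions are as follows. The first three concern fixed $m$ and small $\sigma$, are local in $\gamma$, and require conditions (A1)–(A3) of Section 3.

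(I). With duplicates, every estimator has worst-case error at least of order $\sigma$. The classical condition $N^{1/2}\sigma=O(1)$ is therefore necessary for root-$N$ estimation.

(II). With $m\ge3$, the smallest attainable error has order $N^{-1/2}+\sigma^\kappa$, where $\kappa$ is $m(m+1)/2+1$ or $m(m+1)/2+2$. We determine which. The term $\sigma^\kappa$ comes from a failure of identification, so no number of samples removes it.

(III). For $m=3$ and $4$, biases of order $\sigma^7$ and $\sigma^{11}$ can be attained with the first order variance of weighted regression on sample variances. Symmetry is not needed.

(IV). For (1.2) with fixed $\sigma$ and almost every $\theta>0$, the replication needed for a nearly root-$N$ rate is $(\log N)^{1/2+o(1)}$.

Several ingredients are borrowed. Unbiased estimation of polynomials from independent copies goes back to Halmos (1946), and its combination with a pilot reading appears in Bonhomme et al. (2026). Osculating algebraic curves are classical. The duality between approximation and indistinguishable mixtures is used as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Inequality (B.2) is a real-variable version of an estimate of Coman and Poletsky (2010).

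Section 2 explains the gap between duplicates and triplicates. Section 3 describes the estimators, Section 4 states the theory, and Section 5 applies it to (1.2) and (1.3). Proofs are in the appendices.

## 2. AN EXAMPLE: DUPLICATES AND TRIPLICATES

Let $\bar Y$ and $s^2$ be the mean and variance of the readings on one sample. Weighted regression on sample variances uses the estimating function $h(\bar Y)\{s^2/\sigma^2-v(\bar Y)\}$ for some weight $h$. Since $\operatorname{cov}(\bar Y,s^2)=E(Y-\mu)^3/m$, the leading term of its expectation is

$$
\sigma\,h'(\mu)\,v(\mu)^{3/2}\,E\epsilon^3/m .
$$

A nonconstant weight is needed to separate $\theta$ from the scale, so skewness causes a bias of order $\sigma$. With duplicates, it turns out that no other estimator avoids an error of this order.

Now put $w=\operatorname{var}(Y)/\sigma^2$ and $\nu=EY^2$. Two readings give unbiased estimates of the six functions $1,\mu,\mu^2,w,\mu\nu,\nu^2$. Along the curve $w=v(\mu)$, some combination of them vanishes to fifth order at any chosen point $u$. If a third reading supplies $u$, then $u-\mu$ has order $\sigma$ and the bias has order $\sigma^5$. The construction below gains up to three more powers by using the third reading as data as well. The exponent is quadratic in $m$ because the number of estimable functions is.

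## 3. ESTIMATION OF $\theta$

The means lie in a compact interval $I$. Let $J$ be a compact interval with $I$ in its interior, and let $u_0$ be its left endpoint. We omit $\gamma$ from $v$ when no confusion can arise.

### 3.1 Estimable polynomials

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in $\mu$ and $\nu=\mu^2+\sigma^2w$, regarded as functions of $(\mu,w)$. Its dimension is $n_d+1$, where $n_d=d(d+3)/2$. It contains the $n_d+1$ functions

$$
\phi_{kj}=\mu^{k-2l}\nu^{l}w^j,\qquad l=\max(k+2j-d,0),\qquad k,j\ge0,\quad k+4j\le2d. \tag{3.1}
$$

At $\sigma=0$ these reduce to $\mu^kw^j$, so they form a basis for small $\sigma>0$. At $\sigma=0$ we define $\mathcal P_d$ to be their span. The norm $\|Q\|$ is the largest absolute coefficient in this basis, and smoothness always refers to these coefficients.

Replace the factors $\mu$, $\nu$ and $w$ in (3.1) by statistics of the forms $Y_1$, $Y_1^2$ and $(Y_1-Y_2)^2/(2\sigma^2)$, with fresh replicates for each factor. At most $d$ replicates are used. By linearity we obtain an unbiased estimator $U_d[Q]$ of each $Q\in\mathcal P_d$.

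Write

$$
[Q]_k(u)=\frac{d^k}{d\mu^k}Q(\mu,v(\mu))\Big|_{\mu=u},\qquad n=n_{m-1}=\frac{m(m+1)}2-1 .
$$

Fix $\gamma_0$ and a distribution $G$ on $I$, which describes the spread of the means. We assume the following.

**(A1)** The function $v$ is positive and infinitely differentiable near $J\times\{\gamma_0\}$. The distribution $G$ has a density bounded away from zero and infinity on $I$. The matrix $\int\partial_\gamma v\,\partial_\gamma v^t\,dG$ is nonsingular at $\gamma_0$.

**(A2)** For each $d\le m$, the Wronskian of the functions $\mu^kv(\mu,\gamma_0)^j$, $k+4j\le 2d$, has no zero on $J$.

By (A2), for small $\sigma$ and $\gamma$ near $\gamma_0$, the numbers $[Q]_0(u),\dots,[Q]_{n_d}(u)$ are coordinates on $\mathcal P_d$ that depend smoothly on $(u,\gamma,\sigma^2)$. Hence there is a unique *osculating polynomial* $R_u\in\mathcal P_{m-1}$ with

$$
R_u(\mu,v(\mu))=(\mu-u)^n/n!+O(|\mu-u|^{n+1}). \tag{3.2}
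$$

**(A3)** If $m\ge3$, then $\rho(u)=\partial_wR_u(u,v(u))$ has no zero on $J$ when $\gamma=\gamma_0$ and $\sigma=0$.

For $m=3$ and $\sigma=0$, $R_u$ is a nonzero multiple of $w$ minus the quartic Taylor polynomial of $v$ at $u$. In that case (A3) follows from (A2).

### 3.2 Estimating functions for small $\sigma$

Define

$$
\hat\ell_u(y)=(y-u)^2-\sigma^2\{v(u)+v'(u)(y-u)\},\qquad \ell_u(\mu,w)=E\hat\ell_u(Y)\in\mathcal P_1 .
$$

On the curve $w=v(\mu)$, $\ell_u$ equals $c(u)(\mu-u)^2+O(|\mu-u|^3)$, where $c=1+\sigma^2v''/2$.

Call a smooth family $P_u\in\mathcal P_m$, $u\in J$, a *path* if there are smooth scalar functions $a_1,a_2$ such that

$$
\partial_uP_u=\{a_1(u)(\mu-u)+a_2(u)\ell_u\}R_u,\qquad P_u(u,v(u))=0. \tag{3.3}
$$

Its *weight* is $h(u)=\partial_wP_u(u,v(u))$. The path is *exceptional* if $a_1\equiv0$.

**Lemma 3.1.** Assume (A1)–(A3), with $\sigma\geq0$ small and $\gamma$ near $\gamma_0$.

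(a) If $m\ge3$, every smooth $h$ that vanishes near $u_0$ is the weight of a path with $P_{u_0}=0$.

(b) The exceptional paths form a space of dimension $m-1$. Evaluation at any $u$ maps it isomorphically onto $\mathcal F_u=\{P\in\mathcal P_m:[P]_k(u)=0,\ k\le n+2\}$.

Both constructions depend smoothly on $(\gamma,\sigma^2)$. □

Let $Y^*$ be the point of $J$ nearest to $Y$. With each path we associate the estimating function

$$
\psi=U_m[P_{u_0}]+\int_{u_0}^{Y_m^*}\{a_1(u)(Y_m-u)+a_2(u)\hat\ell_u(Y_m)\}\,U_{m-1}[R_u]\,du, \tag{3.4}
$$

averaged over all orderings of the replicates. Here $U_{m-1}$ uses $Y_1,\dots,Y_{m-1}$. The moment condition for the small $\sigma$ theory is

$$
E|\epsilon_{ij}|^{n+3}\le K^{n+3}\quad\text{for a fixed }K\ge3. \tag{3.5}
$$

**Lemma 3.2.** Under (1.1), (3.5) and the conditions of Lemma 3.1, at the true $\gamma$ and uniformly in $\mu\in I$,

$$
E\psi=O(\sigma^{n+2}),\qquad E\,\partial_\gamma\psi=-h(\mu)\,\partial_\gamma v(\mu)+O(\sigma^2).
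$$

For an exceptional path, $E\psi=O(\sigma^{n+3})$. Moreover, $\psi$ and its first two derivatives in $\gamma$ have an envelope, over a neighborhood of $\gamma_0$, with bounded second moment. □

Given $r+1$ such functions, let $\bar\psi(\gamma)$ be the vector of their averages over the $N$ samples. The estimator $\hat\gamma$ minimizes $|\bar\psi(\gamma)|$. The *standard weights* are the components of $\partial_\gamma v/v^2$, multiplied by a smooth cutoff that equals one on $I$ and vanishes near $u_0$.

### 3.3 A method for fixed $\sigma$

For (1.2) with fixed noise level, take $\sigma=1$ and write the variance as $\tau\mu^\lambda$, where $\tau=e^{2\eta}$ and $\lambda=2\theta$. For $k+2j\le m$, let $T_{kj}$ be the average over samples of the product estimator of $\mu^kw^j$ described above. If $G_N$ is the empirical distribution of the means, then

$$
ET_{kj}=\tau^j\int\mu^{k+j\lambda}\,dG_N .
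$$

The *minimum distance estimator* minimizes

$$
\max_{k+2j\le m}\Big|T_{kj}-\tau^j\int\mu^{k+j\lambda}\,dG'\Big| \tag{3.6}
$$

jointly over $\gamma$ in a compact set and distributions $G'$ on $I$ with variance at least a given $\xi>0$.

## 4. A MINIMAX THEORY OF VARIANCE FUNCTION ESTIMATION

### 4.1 The exact rate for small $\sigma$

Let $\mathcal H$ be the space of weights of exceptional paths at $\gamma=\gamma_0$ and $\sigma=0$. It has dimension at most $m-1$. The rank condition is:

**(R)** No nonzero vector $e$ satisfies $\int h\,e^t\partial_\gamma v(\mu,\gamma_0)\,dG=0$ for all $h\in\mathcal H$.

Let $\mathcal R(N,\sigma)=\inf_{\hat\gamma}\sup E|\hat\gamma-\gamma|$. The supremum is over all $\gamma$ with $|\gamma-\gamma_0|\le\delta$, all means in $I$ with $\sup_u|G_N(u)-G(u)|\le\omega$, and all $F_1,\dots,F_N$ satisfying (1.1) and (3.5).

**Theorem 4.1.** Fix $m\ge2$ and assume (A1)–(A3). Put

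$$
\kappa=\begin{cases}1,&m=2,\\ m(m+1)/2+2,&m\ge3\text{ and (R) holds},\\ m(m+1)/2+1,&m\ge3\text{ and (R) fails}.\end{cases}
$$

For all sufficiently small $\delta,\omega>0$ there are positive constants $c,C,\sigma_0,N_0$ such that

$$
c\,(N^{-1/2}+\sigma^\kappa)\le\mathcal R(N,\sigma)\le C\,(N^{-1/2}+\sigma^\kappa)
$$

whenever $0<\sigma\le\sigma_0$ and $N\ge N_0$. □

Thus root-$N$ estimation is possible if and only if $N^{1/2}\sigma^\kappa$ is bounded. The proof exhibits two parameter values, at a distance of order $\sigma^\kappa$, that give exactly the same law of the data under suitable random choices of the $F_i$. The errors in this construction are bounded by 3, so stronger tail assumptions of that size would not help.

### 4.2 Efficiency with three or four replicates

**Theorem 4.2.** Let $m=3$ or $4$, and take the setting of Theorem 4.1 with true value $\gamma_0$. Suppose that $N\to\infty$ and $N^{1/2}\sigma^{m(m+1)/2+1}\to0$. The estimator based on (3.4) with standard weights satisfies

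$$
\hat\gamma-\gamma_0=B_N^{-1}\,\frac1N\sum_{i=1}^N\frac{\partial_\gamma v(\mu_i)}{v(\mu_i)^2}\Big\{\frac{s_i^2}{\sigma^2}-v(\mu_i)\Big\}+o_p(N^{-1/2}),
$$

where $B_N=\int v^{-2}\,\partial_\gamma v\,\partial_\gamma v^t\,dG_N$. □

This is the expansion of weighted regression on sample variances with the means known. If the errors have a common excess kurtosis $k_4$, the leading term has covariance

$$
\{2+k_4+2/(m-1)\}\,(mNB_N)^{-1}.
$$

Its $\theta$ block is the first expression in (5.7) of Davidian and Carroll (1987). For triplicates, the condition $N^{1/2}\sigma^7\to0$ thus replaces both their bound on $N^{1/2}\sigma$ and their assumption of symmetry.

### 4.3 Fixed $\sigma$

Consider (1.2) with $\sigma=1$ and $I\subset(0,\infty)$. Let $\gamma$ range over a compact rectangle $\Gamma\subset\mathbb R\times(0,\infty)$, and fix $0<\xi<|I|^2/12$ and $K\ge3$. Let $\mathcal R(\hat\gamma,\gamma)$ be the supremum of $E|\hat\gamma-\gamma|$ over all means in $I$ with empirical variance at least $\xi$ and all error distributions with $E\epsilon_{ij}^4\le K^4$.

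An irrational $\theta$ has *irrationality exponent two* if, for every $\delta>0$, $|\theta-p/q|\ge q^{-2-\delta}$ for all integers $p$ and all large $q$. Almost every real number has this property.

**Theorem 4.3.** Let $\gamma=(\eta,\theta)$ be interior to $\Gamma$, and let $\theta$ have irrationality exponent two. There are constants $C$ and $N_0$, independent of $m$ and $N$, for which the following hold.

(a) For every $\delta>0$ and $m\ge m_0(\theta,\delta)$, the minimum distance estimator satisfies

$$
\mathcal R(\hat\gamma,\gamma)\le C^mN^{-1/2}+\exp(-m^{2-\delta}).
$$

(b) Let $m\ge2$, $N\ge N_0$ and $\gamma'=(\eta,\theta')$, where $|\theta'-\theta|\le\exp(-Cm^2\log m)$. Then every estimator satisfies

$$
\max\{\mathcal R(\hat\gamma,\gamma),\mathcal R(\hat\gamma,\gamma')\}\ge\tfrac3{16}|\theta'-\theta| .\qquad\square
$$

Let $0<\delta<1/2$. By (a), $\lceil(\log N)^{1/2+\delta}\rceil$ replicates give the rate $N^{-1/2+o(1)}$, and any further replicates may be discarded. By (b), with at most $(\log N)^{1/2-\delta}$ replicates, the minimax error over any neighborhood of $\gamma$ is $N^{-o(1)}$.

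## 5. APPLICATIONS AND FURTHER RESULTS

Both of the exponents for $m\ge3$ occur in models in common use.

**Corollary 5.1.** Let $J\subset(0,\infty)$, and let $G$ have a density as in (A1). Theorem 4.1 applies in each of the following cases, with $\theta$ denoting the value at $\gamma_0$.

(a) For (1.2) with $m=2$ and $2\theta\notin\{0,1,2,3,4\}$, the exponent is $\kappa=1$.

(b) For (1.2) with $m=3$, $-1<\theta<3$ and $2\theta$ not an integer, $\kappa=8$ for every $G$.

(c) For (1.2) with any fixed $m\ge3$ and all but finitely many $\theta$, $\kappa=m(m+1)/2+2$ for an open dense set of $G$ in the Kolmogorov distance.

(d) For (1.3) with $m=3$, $\theta_1>0$ and $\theta_2$ not an integer, $\kappa=7$ for every $G$. □

For the power model, the generic exponents for $m=2,3,4,5,6$ are therefore

$$
1,\quad 8,\quad 12,\quad 17,\quad 23 .
$$

The exceptional weights in (b) are explicit. They are spanned by $\mu^{s_1}$ and $\mu^{s_2}$, where $s_1$ and $s_2$ solve

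$$
21s(s-1)+7(\lambda-5)s+(\lambda-5)(\lambda-6)=0,\qquad\lambda=2\theta. \tag{5.1}
$$

Triplicates thus supply two exceptional equations. That is enough for the two parameters of (1.2), but not for the three of (1.3).

## 6. DISCUSSION

Under the conditions of Theorem 4.1, the restriction $N^{1/2}\sigma=O(1)$ belongs to the problem when samples are run in duplicate. With three or more replicates it belongs to the estimators, and it can be relaxed by a power of $\sigma$ that is quadratic in $m$. When error shapes cannot be trusted and $N^{1/2}\sigma$ is large, this favors triplicates over a larger number of duplicates.

The results have limits. Theorem 4.1 is local, and we have not evaluated its constants. Condition (A2) excludes variance functions that satisfy a polynomial relation of low degree, for which exactly unbiased equations may exist. The lower bounds use error shapes that differ between samples, so they do not cover models with symmetric or identically distributed errors. Theorem 4.3 locates the required replication only to within a factor $(\log N)^{o(1)}$, and its upper bound is pointwise in $\theta$.

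## APPENDIX A. PROOFS FOR SMALL $\sigma$

Constants in this appendix do not depend on $N$ or $\sigma$. Put $T_u=\ell_uR_u\in\mathcal P_m$.

By (A2), uniformly for small $\sigma$ and $d\le m$, the norm on $\mathcal P_d$ is equivalent to each of the following:

- $\max_{k\le n_d}|[Q]_k(u)|$, for any $u\in J$;
- the supremum of $|Q(\mu,v(\mu))|$ over $J$;
- the integral of $|Q(\mu,v(\mu))|$ over $I$.

In particular, $\|QQ'\|\le C\|Q\|\,\|Q'\|$ when the degrees sum to at most $m$.

### A.1 The estimating functions

**Proof of Lemma 3.1.** (a) Take $P_{u_0}=0$ and $a_2=b'$, with $b(u_0)=0$. Integration by parts gives

$$
P_t=\int_{u_0}^t\{a_1(u)(\mu-u)R_u-b(u)\,\partial_uT_u\}\,du+b(t)T_t .
$$

Both $T_t$ and $\partial_wT_t$ vanish at $(t,v(t))$. The requirements $P_t(t,v(t))=0$ and $\partial_wP_t(t,v(t))=h(t)$ are therefore two Volterra equations for $(a_1,b)$. By (3.2), and since $n\ge5$, their smooth kernels have leading terms

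$$
\frac{(t-u)^{n+1}}{n!}\,\big(1,\ (n+2)c(u)\big)\qquad\text{and}\qquad(t-u)\,\rho(u)\,\big(1,\ 2c(u)\big).
$$

Differentiate the first equation $n+2$ times and the second twice. This gives a Volterra system of the second kind. Its leading matrix has determinant $-n(n+1)c\rho$, which is nonzero by (A3). Successive approximation yields a unique solution, smooth in $t$ and in the parameters.

Since $h$ vanishes near $u_0$, so does the solution. In particular $b(u_0)=0$, and integrating back recovers the original equations.

(b) For a smooth family put $p_k(u)=[P_u]_k(u)$, and let $t_k(u)=[T_u]_k(u)$. The equation $\partial_uP_u=a_2T_u$ is equivalent to

$$
p_k'=p_{k+1}+a_2t_k,\qquad0\le k\le n_m=n+m+1 .
$$

Here $p_{n_m+1}$ is a smooth linear combination of $p_0,\dots,p_{n_m}$. Also $t_k=0$ for $k\le n+1$, and $t_{n+2}\ne0$.

Hence $p_0\equiv0$ forces $p_1=\dots=p_{n+2}=0$ and $a_2=-p_{n+3}/t_{n+2}$. What remains is a homogeneous linear differential system for the $m-1$ functions $p_{n+3},\dots,p_{n_m}$. Conversely, each solution of this system defines an exceptional path. □

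**Proof of Lemma 3.2.** Let a reading have mean $\mu$ and variance $\sigma^2w$. Conditioning on $Y_m$ and splitting the integral in (3.4) at $\mu$, we find

$$
E\psi=P_\mu(\mu,w)+E\int_\mu^{Y_m^*}\{a_1(u)(Y_m-u)+a_2(u)\hat\ell_u(Y_m)\}R_u(\mu,w)\,du. \tag{A.1}
$$

In the integral, both $|u-\mu|$ and $|Y_m-u|$ are at most $|Y_m-\mu|$.

If $w=v(\mu)$, the first term is zero and $|R_u(\mu,w)|\le C|u-\mu|^n$. By (3.5), the $a_1$ term is $O(\sigma^{n+2})$ and the $a_2$ term is $O(\sigma^{n+3})$.

The $\gamma$ derivative of the second term in (A.1) is $O(\sigma^2)$. Differentiating the identity $P_\mu(\mu,v(\mu,\gamma))=0$ in $\gamma$ shows that the derivative of the first term is $-h(\mu)\partial_\gamma v$.

Finally, before symmetrization, $\psi$ and its derivatives are bounded by

$$
C\sum|U_m[\phi_{kj}]|+C(1+Y_m^2)\sum|U_{m-1}[\phi_{kj}]| .
$$

Each term is a product of independent factors with bounded second moments. □

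### A.2 Upper bounds

**Proof of the upper bound in Theorem 4.1.** Choose the estimating functions as follows.

- If $m\ge3$ and (R) holds, take $r+1$ exceptional paths whose vector of weights $h$ makes $B=\int h\,\partial_\gamma v^t\,dG$ nonsingular at $\gamma=\gamma_0$, $\sigma=0$. Extend them to nearby $(\gamma,\sigma)$ by holding the numbers $p_k(u_0)$ fixed.
- If $m\ge3$ and (R) fails, use the standard weights. Then $B$ is nonsingular by (A1).
- If $m=2$, use the standard weights in $\psi=h(Y_1^*)\{(Y_1-Y_2)^2/(2\sigma^2)-v(Y_1^*)\}$. Since $h$ and $v$ are smooth, the conclusions of Lemma 3.2 hold with both remainders $O(\sigma)$.

In every case, at the true $\gamma$,

$$
E|\bar\psi(\gamma)|\le C(N^{-1/2}+\sigma^\kappa),\qquad E\,\partial_\gamma\bar\psi(\gamma)=-B+O(\delta+\omega+\sigma).
$$

Take $\delta,\omega,\sigma_0$ small, and apply Chebyshev's inequality to the first derivative and to the envelope of the second. Outside an event of probability $O(N^{-1})$, the matrix $\partial_\gamma\bar\psi+B$ has operator norm at most half the smallest singular value of $B$, throughout the ball $|\gamma-\gamma_0|\le\delta$. The minimizer over this ball then satisfies

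$$
|\hat\gamma-\gamma|\le C|\bar\psi(\hat\gamma)-\bar\psi(\gamma)|\le2C|\bar\psi(\gamma)| .
$$

The excluded event contributes $O(N^{-1})$ to the risk. □

**Proof of Theorem 4.2.** For $m\le4$, only $j=0$ and $j=1$ occur in the basis of $\mathcal P_{m-1}$. Let $\hat w=(Y_1-Y_2)^2/(2\sigma^2)$.

In (3.4), replace $Y_m$ by $\mu$, replace $U_{m-1}[\phi_{kj}]$ by $\mu^k\hat w^j$, and set $\sigma=0$ in all coefficients. This changes $\psi$ by $O(\sigma)$ in $L^2$. The result is affine in $\hat w$, and by (3.3) it equals $h(\mu)\{\hat w-v(\mu)\}$. Averaging over orderings turns $\hat w$ into $s^2/\sigma^2$.

Using Lemma 3.2 for the mean of the remainder, we obtain

$$
\bar\psi(\gamma_0)=\frac1N\sum_ih(\mu_i)\{s_i^2/\sigma^2-v(\mu_i)\}+O_p(\sigma N^{-1/2}+\sigma^{n+2}).
$$

By the preceding proof, $\hat\gamma$ is consistent. With probability tending to one it is an interior minimizer at which the Jacobian is nonsingular, so $\bar\psi(\hat\gamma)=0$. Since $\partial_\gamma\bar\psi(\gamma_0)=-B_N+o_p(1)$, a Taylor expansion completes the proof. □

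### A.3 Lower bounds

**Lemma A.1.** Let $\pi$ be a distribution on pairs $(F,F')$ of laws on a fixed finite set. For a function $\psi$ of $m$ variables, put

$$
Q(F)=\int\psi\,dF^{\otimes m},\qquad D(\psi)=\int\{Q(F')-Q(F)\}\,d\pi .
$$

Suppose that $|D(\psi)|\le\omega'\int|Q(F)|\,d\pi$ for all $\psi$, where $\omega'<1$. Then there is a function $f$ with $|f|\le\omega'$ and $\int f\,d\pi=0$ such that

$$
\int F'^{\otimes m}\,d\pi=\int F^{\otimes m}(1+f)\,d\pi .
$$

**Proof.** The map $Q(F)\mapsto D(\psi)$ is a well-defined linear functional of norm at most $\omega'$ on a subspace of $L^1(\pi)$. By the Hahn–Banach theorem, $D(\psi)=\int Q(F)f\,d\pi$ for some $f$ with $|f|\le\omega'$. Taking $\psi=1$ gives $\int f\,d\pi=0$. □

We use the lemma as follows. Suppose that $F$ obeys the model at $\gamma$ and $F'$ obeys it at $\gamma'$. Drawing the $F_i$ independently from either of the two priors gives the same law of the data. Under this law, $\hat\gamma$ misses one of the two values by at least $|\gamma-\gamma'|/2$ with probability at least $1/2$.

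If the realized means are admissible with probability at least $7/8$ under each prior, it follows that

$$
\text{maximum risk}\ \ge\ \tfrac3{16}|\gamma-\gamma'|. \tag{A.2}
$$

In Theorem 4.1, admissibility holds for $N\ge N_0$ if the means have law $G$ under $\pi$ and $\omega'\le\omega/2$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

**Proof of the lower bound in Theorem 4.1.** Write $v=v(\cdot,\gamma_0)$.

*Step 1: the priors.* Choose points $y_{-1}<y_0<\dots<y_{M+1}$, equally spaced on the scale $\int v^{-1/2}$, such that $I=[y_0,y_M]$ and

$$
y_{i+1}-y_i=\sigma v(y_i)^{1/2}\{1+O(\sigma)\} .
$$

Then $M=O(1/\sigma)$. Let $W_i=[y_i,y_{i+1})$ for $0\le i<M$. Let $F_i(\mu,w,\alpha)$ be the signed measure on $\{y_{i-1},y_i,y_{i+1},y_{i+2}\}$ with total mass one, mean $\mu$, variance $\sigma^2w$ and mass $\alpha$ at $y_{i+2}$. Its masses are affine in $(\mu,\nu,\alpha)$.

Draw $\mu$ from $G$, and independently draw $\beta$ uniformly from $[1/18,1/9]$. If $\mu\in W_i$, put $x=(\mu-y_i)/(y_{i+1}-y_i)$ and $\alpha=x^2/3+\beta$. Let $\pi$ be the law of the pair

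$$
F=F_i(\mu,v(\mu),\alpha),\qquad F'=F_i(\mu,v(\mu,\gamma'),\alpha).
$$

As $\sigma\to0$ and $\gamma'\to\gamma_0$, the four masses converge uniformly to

$$
\frac{x^2-3x+3}6-\beta,\qquad3\beta,\qquad\frac{1+x-x^2}2-3\beta,\qquad\frac{x^2}3+\beta .
$$

Each limit is at least $1/18$. Thus, for small $\sigma$ and $|\gamma'-\gamma_0|$, both $F$ and $F'$ are probability laws with masses at least $1/36$ and standardized errors bounded by 3.

Their chi-squared distance is $O(|\gamma'-\gamma_0|^2)$. Take $|\gamma'-\gamma_0|=tN^{-1/2}$ with $t$ small, and use $\pi$ under both hypotheses. The two laws of the data are then within $1/4$ in total variation, and the argument for (A.2) gives the lower bound $cN^{-1/2}$.

It remains to verify the hypothesis of Lemma A.1, with $\omega'=\omega/2$, for some $\gamma'$ at distance $t\sigma^\kappa$ from $\gamma_0$.

*Step 2: bounds within a cell.* Fix $\psi$. Since $Q$ has degree at most $m$ in the masses,

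$$
Q(F_i(\mu,w,\alpha))=\sum_{l=0}^m\alpha^lQ_{il}(\mu,w),\qquad Q_{il}\in\mathcal P_{m-l}.
$$

Write $Q_i=Q_{i0}$. Let $A_i$ be the average of $|Q(F)|$ over $W_i\times[1/18,1/9]$, and put

$$
A=\sigma\sum_iA_i\le C\int|Q(F)|\,d\pi .
$$

By equivalence of norms on polynomials in $\alpha$, the average of $|Q_{il}(\mu,v(\mu))|$ over $W_i$ is at most $CA_i$.

For any $S\in\mathcal P_d$, the Taylor polynomial of degree $n_d$ of $S(\mu,v(\mu))$ at $y_i$ has error $O(\sigma^{n_d+1}\|S\|)$ on $W_i$. This error is at most $C\sigma\sum_{k\le n_d}\sigma^k|[S]_k(y_i)|$. For small $\sigma$, the sum is therefore bounded by a constant times the average of $|S(\mu,v(\mu))|$ over $W_i$. Consequently

$$
|[Q_{il}]_k(y_i)|\le CA_i\sigma^{-k}\quad(k\le n_{m-l}),\qquad\|Q_{il}\|\le CA_i\sigma^{-n_{m-l}}. \tag{A.3}
$$

*Step 3: passing between cells.* The mass of $F_i$ at $y_{i-1}$ is zero exactly when $\alpha$ equals

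$$
\Lambda_i=\frac{\nu-(y_i+y_{i+1})\mu+y_iy_{i+1}}{(y_{i+2}-y_i)(y_{i+2}-y_{i+1})}\in\mathcal P_1 .
$$

The measure is then $F_{i+1}(\mu,w,0)$. This gives the polynomial identity

$$
Q_{i+1}-Q_i=\sum_{l=1}^m\Lambda_i^lQ_{il}. \tag{A.4}
$$

Now $\|\Lambda_i\|=O(\sigma^{-2})$, and $2l+n_{m-l}$ is nonincreasing in $l$. Hence $\|Q_{i+1}-Q_i\|\le CA_i\sigma^{-n-2}$. Summing gives $\|Q_i-Q_0\|\le CA\sigma^{-n-3}$ for all $i$.

Comparing $Q_0$ with $Q_i$ on each cell, we obtain

$$
\int_I|Q_0(\mu,v(\mu))|\,d\mu\le CA+CA\sigma^{-n-3}.
$$

By equivalence of norms,

$$
\max_i\|Q_i\|\le CA\sigma^{-n-3}. \tag{A.5}
$$

From (A.3) and (A.5), $|D(\psi)|\le C|\gamma'-\gamma_0|A\sigma^{-n-3}$. Lemma A.1 thus applies when $|\gamma'-\gamma_0|=t\sigma^{n+3}$ with $t$ small. This proves the bound when $m\ge3$ and (R) holds.

*Step 4: $m\ge3$ and (R) fails.* The numerator of $\Lambda_i$ is $\ell_{y_i}+O(\sigma)$ in norm. By (A.3),

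$$
Q_{i1}=[Q_{i1}]_n(y_i)\,R_{y_i}+O(A_i\sigma^{1-n}).
$$

For $l\ge2$ we have $2l+n_{m-l}\le4+n-m\le n+1$. Thus (A.4) becomes

$$
Q_{i+1}-Q_i=b_iT_{y_i}+O(A_i\sigma^{-n-1}),\qquad b_i=O(A_i\sigma^{-n-2}). \tag{A.6}
$$

Let $P^1_u,\dots,P^{m-1}_u$ be a basis of exceptional paths, smooth in $\sigma^2$. We have the direct sum

$$
\mathcal P_m=\mathcal F_u\oplus\operatorname{span}(T_u)\oplus\{P:[P]_k(u)=0,\ n+2\le k\le n_m\}.
$$

Let $\Pi_u:\mathcal P_m\to\mathbb R^{m-1}$ send $P^l_u$ to the $l$th unit vector and annihilate the last two summands. Differentiating $\Pi_uP^l_u$, and using $\Pi_uT_u=0$, gives $(\partial_u\Pi_u)P^l_u=0$.

Put $c_i=\Pi_{y_i}Q_i$. The components of $Q_i$ in the last two summands depend only on $[Q_i]_k(y_i)$ for $k\le n+2$. So (A.3) gives

$$
Q_i=\sum_lc_{il}P^l_{y_i}+O(A_i\sigma^{-n-2}). \tag{A.7}
$$

Also $\Pi_{y_{i+1}}T_{y_i}=O(\sigma)$ and $(\Pi_{y_{i+1}}-\Pi_{y_i})P^l_{y_i}=O(\sigma^2)$. By (A.6) and (A.7),

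$$
c_{i+1}-c_i=\Pi_{y_{i+1}}(Q_{i+1}-Q_i)+(\Pi_{y_{i+1}}-\Pi_{y_i})Q_i=O(A_i\sigma^{-n-1}+\sigma^2|c_i|).
$$

By (A.5), $|c_i|\le CA\sigma^{-n-3}$. Summing therefore gives $|c_i-c_0|\le CA\sigma^{-n-2}$. With $P_u=\sum_lc_{0l}P^l_u$, it follows that

$$
\|Q_i-P_\mu\|\le C(A_i+A)\sigma^{-n-2},\qquad\mu\in W_i .
$$

Let $e$ be a unit vector violating (R), and take $\gamma'=\gamma_0+t\sigma^{n+2}e$ with $t\le1$. Expanding in $\gamma'$, and using (A.3) for $l\ge1$ and (A.5) for the second order term, we obtain

$$
D(\psi)=t\sigma^{n+2}\int\partial_wP_\mu(\mu,v(\mu))\,e^t\partial_\gamma v\,dG+O(tA).
$$

For each basis path, the integral is zero at $\sigma=0$ and smooth in $\sigma^2$. The displayed integral is therefore $O(\sigma^2|c_0|)=O(A\sigma^{-n-1})$. Hence $|D(\psi)|\le CtA$, and Lemma A.1 applies for small $t$.

*Step 5: $m=2$.* Here $n=2$, $R_u$ is proportional to $\ell_u$, and the exceptional paths form a line. At $\sigma=0$, a nonzero exceptional path is a constant multiple of $w$ minus the quartic Taylor polynomial of $v$ at $u$. Take the constant to be one, and extend this path $P_u$ smoothly in $\sigma^2$.

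For cell $i$, put $X=(\mu-y_i)/\sigma$ and $Z=X^2+w$. Then $\mathcal P_d$ consists of the polynomials of degree at most $d$ in $(X,Z)$. Let $|\cdot|_i$ be the coefficient norm in these variables. It is uniformly equivalent to $|\cdot|_{i+1}$ and to the supremum over $|X|,|w|\le1$, and it is at most $C\|\cdot\|$.

We have $|\Lambda_i|_i\le C$, and $|\ell_u|_i=O(\sigma^2)$ for $u\in W_i$. Hence

$$
|P_{y_i}-\{Z-X^2-v(y_i)\}|_i=O(\sigma),\qquad|P_{y_{i+1}}-P_{y_i}|_i=O(\sigma^5).
$$

Moreover, $P_{y_i}(\mu,v(\mu))=O(\sigma^5)$ on $W_i$.

Write $Q_i=c_iP_{y_i}+S_i$, with $S_i$ in the span of $1,X,X^2,XZ,Z^2$. By (A.5), $|c_i|\le CA\sigma^{-5}$. On the curve over $W_i$ we have $Z=X^2+v(y_i)+O(\sigma)$. These five functions are therefore uniformly linearly independent there, and so are $1,X,Z$. It follows that

$$
|S_i|_i\le C(A_i+\sigma^5|c_i|)\le C(A_i+A),\qquad|Q_{i1}|_i+|Q_{i2}|_i\le CA_i .
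$$

By (A.4), $|Q_{i+1}-Q_i|_i\le CA_i$. Thus $|c_{i+1}-c_i|\le C(A_i+A_{i+1}+A)$, and summing gives $|c_i-c_0|\le CA/\sigma$. Consequently

$$
D(\psi)=c_0\Phi(\gamma')+O(|\gamma'-\gamma_0|A/\sigma),
$$

where

$$
\Phi(\gamma')=\sum_i\int_{W_i}\{P_{y_i}(\mu,v(\mu,\gamma'))-P_{y_i}(\mu,v(\mu))\}\,dG .
$$

The function $\Phi$ does not depend on $\psi$. It vanishes at $\gamma_0$ and has bounded second derivatives. Its $\eta$ derivative at $\gamma_0$ is $2\int v\,dG+O(\sigma^2)>0$. So $\Phi$ takes both signs on the sphere $|\gamma'-\gamma_0|=t\sigma$.

This sphere is connected because $r\ge1$, so it contains a zero $\gamma'$ of $\Phi$. At that point $|D(\psi)|\le CtA$ for every $\psi$, and Lemma A.1 applies for small $t$. □

## APPENDIX B. PROOF FOR FIXED $\sigma$

Constants in this appendix do not depend on $m$ or $N$. The number $\lambda=2\theta$ also has irrationality exponent two.

**Proof of Theorem 4.3(a).** Each summand of $T_{kj}$ is a product of at most $m$ independent factors with bounded second moments. Hence $\zeta=2\max_{k,j}|T_{kj}-ET_{kj}|$ satisfies $E\zeta\le C^mN^{-1/2}$. If $(\hat\gamma,\hat G)$ minimizes (3.6), then

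$$
\Big|\hat\tau^j\int\mu^{k+j\hat\lambda}\,d\hat G-\tau^j\int\mu^{k+j\lambda}\,dG_N\Big|\le\zeta,\qquad k+2j\le m. \tag{B.1}
$$

Let $\lambda_+$ be the largest value of $\lambda$ on $\Gamma$, and put $L=\lfloor m/(2\lambda_++8)\rfloor$. Let $p/q$ be the last continued fraction convergent of $\lambda$ with $q\le L$. Our assumption on $\theta$ gives $q\ge L^{1-o(1)}$.

Consider the two sets

$$
Z_0=\{k+j\lambda:k\in\mathbb Z,\ 0\le j<L\},\qquad Z_1=\{k+j\lambda:k\in\mathbb Z,\ L\le j<2L\}.
$$

Since $|\lambda-p/q|<q^{-2}$, each set comes within distance less than $1/q$ of every point of some translate of $q^{-1}\mathbb Z$. Each therefore meets the interior of every interval of length $3/q$.

Divide $[2L\lambda_+,2L\lambda_++3L]$ into $qL$ such intervals, and choose one interior point in each, alternately from $Z_0$ and $Z_1$. This gives $z_0<\dots<z_t$, where $t=qL-1$ and $z_i=k_i+j_i\lambda$. Here $k_i\ge0$ and $k_i+1+2j_i\le m$.

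Let $c_i$ be proportional to $1/\prod_{l\ne i}(z_i-z_l)$, with $\sum|c_i|=1$. These numbers alternate in sign, so we may arrange that $c_i>0$ exactly when $j_i\ge L$. Define

$$
f(\mu,x)=\sum_ic_i\mu^{z_i}e^{j_ix}.
$$

Before normalization, each $|c_i|$ is at least $(3L)^{-t}$. The mean value formula for divided differences therefore gives, for $\mu\in I$ and large $m$,

$$
|f(\mu,0)|\le C^m\frac{(3L|\log\mu|)^t}{t!}\le C^m(C/q)^t\le C^me^{-qL}.
$$

Every $c_i(j_i-L+1/2)$ is at least $|c_i|/2$. So $e^{-(L-1/2)x}f(\mu,x)$ has $x$ derivative at least $C^{-m}$ for bounded $x$.

Take $x(\mu)=2(\hat\eta-\eta)+2(\hat\theta-\theta)\log\mu$, which is bounded on $I$. Then

$$
f(\mu,x(\mu))=H(\mu)x(\mu)+O(C^me^{-qL}),\qquad H(\mu)\ge C^{-m}.
$$

On the other hand, $f(\mu,x(\mu))=\sum_ic_i\tau^{-j_i}\hat\tau^{j_i}\mu^{k_i+j_i\hat\lambda}$. By (B.1), for $l=0$ and $l=1$,

$$
\Big|\int\mu^lf(\mu,x(\mu))\,d\hat G\Big|\le C^m\zeta+\Big|\int\mu^lf(\mu,0)\,dG_N\Big|\le C^m(\zeta+e^{-qL}).
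$$

Let $\mu_*$ minimize $|x|$ on $I$, taking an endpoint if $x$ is constant. Since $x$ is affine in $\log\mu$, one choice of sign gives

$$
\pm(\mu-\mu_*)\,x(\mu)\ge c|\hat\gamma-\gamma|(\mu-\mu_*)^2\quad\text{on }I .
$$

Multiply by $H$ and integrate against $\hat G$, whose variance is at least $\xi$. The preceding bounds yield

$$
|\hat\gamma-\gamma|\le C^m(\zeta+e^{-qL}).
$$

Since $qL\ge m^{2-o(1)}$, taking expectations proves (a). □

**Proof of Theorem 4.3(b).** At any $\mu_0\in I$, the law with mass $3/4$ at $\mu_0$ and mass $1/8$ at each of $\mu_0\pm2(\tau\mu_0^\lambda)^{1/2}$ has the required mean and variance.

By continuity, $I$ splits into finitely many intervals $W$, independent of $m$, each with a fixed three-point set having the following property. For $\mu\in W$ and $\theta'$ near $\theta$, this set supports laws $F$ and $F'$ with mean $\mu$, variances $\tau\mu^{2\theta}$ and $\tau\mu^{2\theta'}$, and standardized errors bounded by 3. Let $\pi$ be the law of $(F,F')$ when $\mu$ is uniform on $I$.

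The masses are affine in $(\mu,\nu)$. On each $W$ we therefore have

$$
Q(F)=\sum_{k\le2m,\ j\le m}b_{kj}\,\mu^{k+j\lambda},
$$

and $Q(F')$ is the same sum with $\lambda'=2\theta'$ in place of $\lambda$. There are $M=(2m+1)(m+1)$ exponents. They have size $O(m)$ and, by the assumption on $\theta$, are separated by at least $cm^{-2}$.

Let $\Delta$ be the length of $\log W$ divided by $2M$. Evaluate the sum at $\log\mu=u+l\Delta$ for $0\le l<M$, with $u$ in the left half of $\log W$. This gives a Vandermonde system for the numbers $b_{kj}e^{(k+j\lambda)u}$. Its nodes $e^{(k+j\lambda)\Delta}$ are bounded and separated by at least $cm^{-4}$.

By Lagrange interpolation, the entries of the inverse matrix are at most $(Cm^4)^M$. Integrating over $u$ gives

$$
\max|b_{kj}|\le\exp(Cm^2\log m)\int_W|Q(F)|\,d\mu. \tag{B.2}
$$

Also $|Q(F')-Q(F)|\le C^m|\theta'-\theta|\max|b_{kj}|$. After enlarging $C$, Lemma A.1 therefore applies with any prescribed small $\omega'$ whenever $|\theta'-\theta|\le\exp(-Cm^2\log m)$.

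Choose $\omega'$ so that the means have variance bounded below by a constant larger than $\xi$ under both priors. The realized means are then admissible with probability at least $7/8$ for $N\ge N_0$, and (A.2) proves (b). □

## APPENDIX C. PROOF OF COROLLARY 5.1

Condition (A1) is immediate in each case. For (1.2), write $v=\tau\mu^\lambda$. The Wronskian of distinct real powers of $\mu$ has no positive zero. Hence (A2) holds whenever the numbers $k+j\lambda$, $k+4j\le2m$, are distinct. This excludes only finitely many $\lambda$, and it proves (a).

**Proof of (b).** Conditions (A2) and (A3) hold because $\lambda$ is not an integer. At $\sigma=0$, an exceptional path has the form $P_u=q_u(\mu)w-f_u(\mu)$, with $\deg q_u\le2$ and $\deg f_u\le6$.

By (3.3), $\partial_uq_u$ is a multiple of $(\mu-u)^2$. So $q_u$ is the quadratic Taylor polynomial at $u$ of the weight $h$. The conditions $[P_u]_k(u)=0$ for $k\le6$ determine $f_u$, and the condition for $k=7$ is

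$$
21v^{(5)}h''+7v^{(6)}h'+v^{(7)}h=0 .
$$

The path is thus determined by its weight. By Lemma 3.1(b), $\mathcal H$ is the whole two-dimensional solution space of this equation.

Substituting $h=\mu^s$ gives (5.1). Its discriminant is $756-35(\lambda-2)^2$, which is positive for $-2<\lambda<6$, so the roots are real and distinct. Now $\partial_\gamma v=2v(1,\log\mu)^t$. The mean of $\log\mu$ under the probability measure proportional to $\mu^sv\,dG$ is strictly increasing in $s$. Hence (R) holds. □

**Proof of (c).** Work at $\sigma=0$, and define

$$
g_0(P)=\partial_wP(u,v(u)),\qquad g_1(P)=\frac d{d\mu}\,\partial_wP(\mu,v(\mu))\Big|_{\mu=u}.
$$

Consider the matrix of the functionals $[\,\cdot\,]_k(u)$, $g_0$ and $g_1$ on the monomials $\mu^kw^j$. After rescaling rows and columns, its entries are polynomials in $\lambda$ that do not depend on $u$ or $\tau$. If a set of these functionals is independent for one $\lambda$, it is therefore independent for all but finitely many.

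On $\mathcal P_{m-1}$, take $\lambda=2m-2$. Exactly one pair of exponents coincides. The functionals $[\,\cdot\,]_0,\dots,[\,\cdot\,]_{n-1}$ are then independent, and their common kernel is spanned by $w-\tau\mu^\lambda$, on which $g_0=1$. So these functionals and $g_0$ are independent for all but finitely many $\lambda$. For such $\lambda$ satisfying (A2), $g_0(R_u)\ne0$, which is (A3).

On $\mathcal P_m$, take $\lambda=2m-1$. Exactly two pairs of exponents coincide, leaving $n+m\ge n+3$ distinct exponents. Thus $[\,\cdot\,]_0,\dots,[\,\cdot\,]_{n+2}$ are independent. They all annihilate $w-\tau\mu^\lambda$ and $\mu(w-\tau\mu^\lambda)$, on which $(g_0,g_1)$ takes the values $(1,0)$ and $(u,1)$. Hence $(g_0,g_1)$ maps $\mathcal F_u$ onto $\mathbb R^2$ for all but finitely many $\lambda$.

For an exceptional path, $(h(u),h'(u))=(g_0(P_u),g_1(P_u))$. By Lemma 3.1(b), $\mathcal H$ therefore contains two functions $h_1,h_2$ whose Wronskian is nonzero at a given interior point $u$ of $I$.

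The determinant of $\int(h_1,h_2)^t\,\partial_\gamma v^t\,dG$ is continuous in $G$. It is nonzero for some $G_1$ with bounded density, concentrated near two distinct points close to $u$. Along $(1-t)G+tG_1$ it is a polynomial in $t$ that is not identically zero. So it is nonzero on an open dense set of $G$, and (R) holds there. □

**Proof of (d).** For $d\le3$, the functions in (A2) have the same span as those for the power $\mu^{\theta_2}$. Thus (A2) holds, and with it (A3). There are three parameters and $\dim\mathcal H\le2$, so (R) fails. □
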